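# Calibrated Reduced Cost Reweighting: Near-Minimax Validation-Size Regimes for Predict-then-Optimize

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a linear cost predictor that feeds a linear program (LP). It is trained on $n$ points, a fraction $\beta$ of which are shifted by $\alpha$ along edge directions of the LP, and on $m$ clean validation points. Zhang, Amin and Perakis (2026) reweight such data with reduced cost influence functions (RCIFs) and compare upper bounds on regret under an alignment assumption. We give a calibrated RCIF reweighting that needs no alignment. For $d$ variables, $q$ features, noise level $\sigma$ and LP diameter $L$, its excess regret is, up to explicit remainders, at most a constant times

$$
L\,\min\Big\{\alpha\beta,\ \ \sqrt{\alpha\beta\sigma}\,\Big(\frac{q\log d}{m}\Big)^{1/4},\ \ \sigma\sqrt{\frac{dq}{m}}\Big\}.
$$

The outer terms are the rates of unweighted and validation-only least squares. In the middle regime, the actual excess regrets of both baselines can exceed ours by a factor of order $(d/\log d)^{1/4}$. For shifts that are small relative to the noise, we prove a lower bound for all learners. It matches within a constant over most of the range of $m$, and within $O((\log d)^{1/4})$ everywhere.

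## 1 Introduction

A cost model trained on corrupted labels can lead a downstream optimizer to the wrong decision, however many labels it sees. A small trusted sample removes the bias but has high variance. For which sizes of the trusted sample does combining the two datasets give better decisions than using either alone?

Zhang, Amin and Perakis (2026), henceforth ZAP, address this question by reweighting the training points according to their influence on reduced costs. Their main theorem (Theorem 2) describes an interval of validation sizes on which a regret bound for the reweighted fit lies below regret bounds for two baselines. That theorem is asymptotic in $n$, assumes that the validation signal is aligned with the corruption, and leaves a bias that persists as $m\to\infty$. It also compares bounds and not regrets. Moreover, its interval is always empty (Proposition 1).

We keep their data model and their iterative exponential weights, and change how RCIFs are combined into scores. This gives three results.

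1. **An upper bound** (Theorem 1). It holds at finite $n$, for every LP and every $m\ge1$, and its dependence on $m$ has no bias floor. It needs no alignment, bounded residuals, basis stability, nondegeneracy or independence of weights and noise. The margin assumption is optional.
2. **A sweet spot in actual regret** (Theorem 2). Its endpoints are explicit, and their ratio is $(d/\log d)^2$.
3. **A lower bound for all learners** (Theorem 3). It uses exactly the corruption model of ZAP, with Gaussian noise.

The upper bound rests on one observation. An LP may have exponentially many edge directions, but at any one label the adversary can choose among at most $d$. Since the corrupted indices are independent of the clean data, the uncorrupted labels reveal which choices were available. The bias therefore lies near a polytope that we can compute and whose Gaussian width grows only like $\sqrt{\log d}$. The validation set only has to locate a point in this polytope.

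## 2 Related Work

**Decision-aware learning.** The predict-then-optimize framework follows Elmachtoub and Grigas (2022). Hu, Kallus and Mao (2022) turn estimation error into regret under margin conditions, for clean data. The corruption model and RCIFs are due to ZAP, the closest work to ours. We know of no other regret analysis for this model.

**Biased and trusted samples.** Charikar, Steinhardt and Valiant (2017) introduced semi-verified learning, and Chaudhuri, Li and Courtade (2025) study samples with unequal corruption rates. Fitting on biased data and correcting on trusted data is the strategy of Bastani (2021) and of Li, Cai and Li (2022). The latter obtain a three-term estimation rate of the same shape as ours by assuming that the bias is small in $\ell_1$. That shape goes back to estimation over $\ell_1$ balls (Donoho and Johnstone, 1994), and we use the standard projection argument behind it. Here no sparsity is assumed: the set containing the bias comes from the LP and is estimated from corrupted labels. Our lower bound concerns decisions, and it must hide the parameter using only shifts of a fixed length along edges.

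**Reweighting under noisy data.** Validation-guided weights appear in Ren et al. (2018), and influence-based attribution in Koh and Liang (2017). Majidi et al. (2021) reweight examples by exponentiated gradient. Driss et al. (2026) give stylized regression examples in which a small target set guides data weights effectively. Our analysis of the weights uses the relative-entropy argument for multiplicative weights (Freund and Schapire, 1999).

## 3 Setting

**Downstream optimization.** The feasible region $\mathcal X=\{x\in\mathbb R^d:Ax=a,\ x\ge0\}$ is nonempty and has diameter at most $L$. The matrix $A$ has full row rank, and $d\ge3$. A fixed measurable rule assigns to each cost vector $c$ an optimal basis $B^*(c)$, with vertex $x^*(c)$.

**Upstream predictor and data.** Clean points satisfy $c=\theta^\star z+\varepsilon$ with $\theta^\star\in\mathbb R^{d\times q}$. The training points are $(z_j,\tilde c_j)$ for $j\le n$, where $\tilde c_j=c_j+\eta_j$. The shift $\eta_j$ vanishes outside a set $\mathcal C$ of size $\beta n$, with $0<\beta<1/2$. The validation set $\mathcal V$ consists of $m$ clean points $(z_v,c_v)$.

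**Fitting algorithm.** For positive weights $p$, the weighted fit minimizes $\sum_jp_j\|\theta z_j-\tilde c_j\|^2$. Uniform weights give $\hat\theta$. Minimum-norm least squares on $\mathcal V$ gives $\hat\theta_{\rm val}$. In the analysis, $\hat\theta_{\rm cl}$ denotes least squares on the uncorrupted training points.

## 4 Preliminaries

**Edges and reduced costs.** For a basis $B$ and a nonbasic index $k\in N(B)$, let $\delta(B,k)$ be the vector in $\ker A$ whose nonbasic coordinates are $1$ at $k$ and $0$ elsewhere. The reduced cost of $k$ is $c^\top\delta(B,k)$. A hat denotes normalization to unit length. Put

$$
\mathcal U(c)=\operatorname{conv}\big(\{0\}\cup\{\hat\delta(B^*(c),k):k\in N(B^*(c))\}\big).
$$

**Norms.** Let $\Sigma=\mathbb E zz^\top$. Let $\hat\Sigma$, $\hat\Sigma_{\rm cl}$ and $\hat\Sigma_{\mathcal V}$ be its empirical versions on the training set, its uncorrupted part and $\mathcal V$. Only the component of a cost vector in $\ker A$ affects which decisions are optimal. With $\Pi$ the orthogonal projector onto $\ker A$, we therefore define

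$$
\langle U,U'\rangle_S=\operatorname{tr}(\Pi USU'^\top),\qquad \|U\|_S^2=\langle U,U\rangle_S .
$$

The subscript "cl" means $S=\hat\Sigma_{\rm cl}$.

**Regret.** The excess regret of a policy $z\mapsto x(z)\in\mathcal X$ is

$$
\mathbb E_z\big[(\theta^\star z)^\top\big(x(z)-x^*(\theta^\star z)\big)\big].
$$

A parameter $\theta$ is identified with the policy $x^*(\theta z)$. The expected regret in ZAP equals this quantity plus the expected regret of $\theta^\star$, which is the same for every method.

**Influence functions.** By Lemma 1 of ZAP, the RCIF of training point $j$ at input $z$, along the edge $(B,k)$, is

$$
\mathrm{RCIF}_{B,k,\theta}(z,j)=\delta(B,k)^\top(\tilde c_j-\theta z_j)\;z^\top\hat\Sigma^{-1}z_j
$$

when $\theta=\hat\theta$. We use this formula at every $\theta$, keeping the unweighted Hessian.

## 5 Calibrated reduced cost influence

The method has a radius $\rho>0$ and a tolerance $\epsilon_0>0$. If $\hat\Sigma$ is singular, its output is arbitrary.

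### 5.1 Correction polytope and target

**Definition 1 (Correction polytope).**

$$
\mathcal K_\rho=\Big\{\frac{2\rho}{n}\sum_{j=1}^nu_jz_j^\top\hat\Sigma^{-1}\ :\ u_j\in\mathcal U(\tilde c_j)\Big\}.
$$

This set depends only on observed data. Let $S=\hat\Sigma^{-1/2}\hat\Sigma_{\mathcal V}\hat\Sigma^{-1/2}$. Obtain $S^+$ from $S$ by inverting the eigenvalues that are at least $1/4$ and setting the others to zero. The *pilot* $Y$ and the *target* $\tilde\theta$ are

$$
Y=\hat\theta+\frac1m\sum_{v}(c_v-\hat\theta z_v)z_v^\top\hat\Sigma^{-1/2}S^+\hat\Sigma^{-1/2},
\qquad
\tilde\theta=\operatorname*{arg\,min}_{\theta\in\hat\theta+\mathcal K_\rho}\|\theta-Y\|_{\hat\Sigma}.
$$

If $S\succeq I/4$, then $Y=\hat\theta_{\rm val}$. Computing the target takes $n$ LP solves and one convex quadratic program.

### 5.2 RCIF score

For a current fit $\theta$, let $B_i=B^*(\theta z_i)$ and let $\gamma_{ik}$ be the $k$-th coordinate of $\Pi(\tilde\theta-\theta)z_i$. A vector in $\ker A$ is determined by its nonbasic coordinates, so $\Pi(\tilde\theta-\theta)z_i=\sum_{k\in N(B_i)}\gamma_{ik}\delta(B_i,k)$.

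**Definition 2 (Calibrated score).**

$$
\Psi_j(\theta)=\frac1n\sum_{i=1}^n\sum_{k\in N(B_i)}\gamma_{ik}\,\mathrm{RCIF}_{B_i,k,\theta}(z_i,j)
=(\tilde c_j-\theta z_j)^\top\Pi(\tilde\theta-\theta)z_j .
$$

ZAP use one edge per validation input, with coefficient $\pm1$. Here all edges contribute, and the validation labels set their coefficients through the target.

### 5.3 Iterative exponential reweighting

Start from uniform weights $p^{(1)}$. In round $t$, compute the weighted fit $\theta^{(t)}$ and set

$$
M_t=\max\big\{\epsilon_0,\ \max_j|\Psi_j(\theta^{(t)})|\big\},\qquad
\lambda_t=\frac{\epsilon_0}{M_t^2},\qquad
p_j^{(t+1)}\propto p_j^{(t)}e^{\lambda_t\Psi_j(\theta^{(t)})}.
$$

Stop at the first $\tau$ with $\sum_{t\le\tau}\lambda_t\ge1/\epsilon_0$. Draw a round $T\le\tau$ with probability proportional to $\lambda_T$, and return $\hat\theta_p=\theta^{(T)}$. The output is an ordinary weighted least-squares fit to the corrupted training set.

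## 6 Theoretical results

### 6.1 Setting and assumptions

- **(A1) Features.** Clean points are i.i.d., $\Sigma\succ0$, and $z^\top\Sigma^{-1}z\le K$ almost surely.
- **(A2) Noise.** $\mathbb E[e^{u^\top\varepsilon}\mid z]\le e^{\sigma^2\|u\|^2/2}$ for all $u\in\mathbb R^d$.
- **(A3) Corruption set.** $\mathcal C$ is independent of the clean data.
- **(A4) Directional corruption.** $\eta_j\in-\alpha\,\mathcal U(c_j)$ for $j\in\mathcal C$, where $\alpha>0$. The shifts may depend on $\mathcal C$ and on all clean training points. These objects are jointly independent of $\mathcal V$.

These conditions relax (D1)–(D4) of ZAP. Their feature bound $R$ and eigenvalue bound $\mu$ allow $K=R^2/\mu$. We speak of *exact corruption* in their special case, where $\mathcal C$ is uniform and each shift is $-\alpha$ times a unit edge direction at $B^*(c_j)$. Their *margin condition* says that, almost surely, every normalized reduced cost of $\theta^\star z$ at its optimal basis is at least $1/\omega$. We assume it only where stated.

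In place of an almost sure eigenvalue bound, we use the event

$$
\mathcal G=\{\hat\Sigma\preceq2\Sigma,\ \hat\Sigma_{\rm cl}\succeq\Sigma/2\}.
$$

It satisfies $\Pr(\mathcal G^c)\le2qe^{-n/(16K)}$ (Appendix A). We assume $n\ge16K\log(200q)$ throughout, so $\Pr(\mathcal G)\ge0.99$. Write $\mathbb E_{\mathcal G}$ for expectation given $\mathcal G$, and $\mathfrak R(\cdot)$ for expected excess regret given $\mathcal G$. Removing the conditioning adds at most $L\,\mathbb E\|\theta^\star z\|\Pr(\mathcal G^c)$ to a regret bound.

The symbols $\lesssim$ and $\gtrsim$ hide absolute constants only. Put

$$
b=\alpha\beta,\qquad s=\sigma\sqrt{\frac qm},\qquad
\psi_n=\frac{(\sigma^2+\alpha^2\beta)dq}{n},\qquad
\nu_m=\min\Big\{1,\frac Km,qe^{-m/(8K)}\Big\}.
$$

### 6.2 Limits of the earlier guarantee

In Appendix A.6 of ZAP, the lower threshold is the infimum of the $m$ with $\Phi(\lambda,m,n)<\beta e^{-6\lambda M}$. Here $\lambda$ is the temperature, $M$ bounds the scores, and $\Phi$ is the contraction factor in their weight-ratio lemma.

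**Proposition 1.**

(a) *Under the hypotheses of that theorem, this threshold is infinite for every $\lambda>0$.*

(b) *There is a noiseless instance with $L=2$, exact corruption and a positive margin on which both one-step exponential estimators of ZAP have excess regret at least $\sqrt2\,b/8$. This holds for all $m$, all $\lambda>0$ and all $n$ with $\beta n$ even.*

The instance in (b) violates alignment. It shows that their one-step estimator must change if that assumption is to be dropped.

### 6.3 Error decomposition

Three lemmas control the polytope, the target and the weights.

**Lemma 1 (The polytope captures the bias).** *Let $\Gamma=\min_{\Delta\in\mathcal K_b}\|\hat\theta+\Delta-\theta^\star\|_{\hat\Sigma}$. Under (A1)–(A4), $\mathbb E_{\mathcal G}\Gamma^2\lesssim\psi_n$.*

**Lemma 2 (Target error).** *Under (A1)–(A4), for every $\rho\ge b$,*

$$
\mathbb E_{\mathcal G}\|\tilde\theta-\theta^\star\|_{\hat\Sigma}^2\lesssim\min\{\rho^2,\ \rho s\sqrt{\log d},\ ds^2\}+b^2\nu_m+\psi_n .
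$$

**Lemma 3 (Reweighting preserves accuracy).** *For every dataset with $\hat\Sigma_{\rm cl}\succ0$ and every target $\tilde\theta$, the iteration terminates, and*

$$
\mathbb E_T\big[\|\hat\theta_p-\hat\theta_{\rm cl}\|_{\rm cl}^2+\|\hat\theta_p-\tilde\theta\|_{\rm cl}^2\big]\le\|\tilde\theta-\hat\theta_{\rm cl}\|_{\rm cl}^2+3\epsilon_0 .
$$

Thus, up to the tolerance, the reweighted fit is on average at least as close to the clean fit as the target is.

### 6.4 Expected regret

Define

$$
r^2=\min\{b^2,\ bs\sqrt{\log d},\ ds^2\},\qquad
m_\star=\frac{\sigma^2q\log d}{b^2},\qquad
m^\star=\frac{\sigma^2qd^2}{b^2\log d}.
$$

The minimum is the first term for $m\le m_\star$, the second for $m_\star\le m\le m^\star$, and the third for $m\ge m^\star$.

**Theorem 1 (Validation-size regret regimes).** *Assume (A1)–(A4), and run the method with $\rho=b$ and $\epsilon_0\le\psi_n$. For every LP and every $m\ge1$,*

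$$
\mathcal E:=\mathbb E_{\mathcal G}\|\hat\theta_p-\theta^\star\|_\Sigma^2\ \lesssim\ r^2+b^2\nu_m+\psi_n,
\qquad
\mathfrak R(\hat\theta_p)\le L\sqrt{\mathcal E}.
$$

*Under the margin condition, also $\mathfrak R(\hat\theta_p)\le L\omega\,\mathcal E$.*

**Remark 1 (Remainders).** For $\alpha\le\sigma$, the term $\psi_n$ has the order of the least-squares error on $n$ clean points. The term $b^2\nu_m$ decays exponentially in $m/K$. If $b^2K\le\sigma^2q$, it is at most $\min\{b^2,s^2\}\le r^2$ for every $m$.

**Remark 2 (Comparison with ZAP).** Put $K_0=R^2/\mu\ge q$. As $n\to\infty$, and apart from a common additive term, their baseline bounds are $4L\omega K_0^2b^2$ and $4L\omega K_0^2\sigma^2d/m$. Our leading term $L\omega r^2$ lies below both for every $m$. Nor does the validation-only fit eventually overtake ours in estimation error. For fixed $m$ and $n\to\infty$, on the event $S\succeq I/4$,

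$$
\mathbb E_T\|\hat\theta_p-\theta^\star\|_\Sigma^2\le\|\hat\theta_{\rm val}-\theta^\star\|_\Sigma^2+o_P(1). \tag{1}
$$

The radius can be selected from the data.

**Proposition 2 (Unknown corruption level).** *Let $m$ be even and $\sigma>0$. A version of the method that uses $\sigma$, but neither $\alpha$ nor $\beta$, satisfies Theorem 1 with $r^2+\sigma^2/m$ in place of $r^2$.*

The extra term is at most $r^2$ whenever $m\ge m_\star$.

### 6.5 Comparison of actual regrets

**Theorem 2 (Sweet spot).** *Let $d\ge14$, $b\le\sigma$ and $m_\star\le m\le m^\star$. There is a single instance, with a nondegenerate LP, $K=q$, noise $N(0,\sigma^2I)$, exact corruption and a positive margin, on which for all sufficiently large $n$*

$$
\mathfrak R(\hat\theta)\gtrsim Lb,\qquad \mathfrak R(\hat\theta_{\rm val})\gtrsim Ls\sqrt d,
$$

*and*

$$
\frac{\mathfrak R(\hat\theta_p)}{\min\{\mathfrak R(\hat\theta),\mathfrak R(\hat\theta_{\rm val})\}}
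\lesssim\max\Big\{\frac{m_\star}{m},\frac{m}{m^\star}\Big\}^{1/4}.
$$

When $m$ is of order $\sqrt{m_\star m^\star}$, the ratio is $O((\log d/d)^{1/4})$. The last result shows that the rate in Theorem 1 is close to the best possible.

**Theorem 3 (Lower bound).** *There is an absolute constant $c_0>0$ with the following property. Let $d\ge14$ and $\alpha^2\log(nd)\le c_0\sigma^2$. For every $m\ge1$ there are a nondegenerate LP and a finite family of instances on it, with $K=q$, noise $N(0,\sigma^2I)$ and exact corruption, such that every learned policy $\hat x$ satisfies*

$$
\mathfrak R(\hat x)\gtrsim L\,\underline r,
\qquad
\underline r^2=\min\big\{b^2,\ bs\sqrt{\log(e+ds/b)},\ ds^2\big\},
$$

*on some member of the family. The learner may be randomized and may know the family. Every member has margin $1/\omega\gtrsim\min\{b,s\}$.*

**Remark 3 (Tightness).** We always have $r/\underline r\le(\log d)^{1/4}$. For $0<\gamma\le2$ and $m\le d^{2-\gamma}\sigma^2q/b^2$, the ratio is at most $(2/\gamma)^{1/4}$. For $m\ge d^2\sigma^2q/b^2$ it equals $1$. In these two ranges, $Lr$ is therefore the minimax excess regret up to constants, provided that $b^2K\le\sigma^2q$, $\psi_n\le r^2$ and the hypothesis of Theorem 3 holds. The upper bound needs only polynomially large $n$, while the lower bound allows $n$ exponential in $\sigma^2/\alpha^2$.

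## 7 Conclusion

Under directional corruption, calibrated RCIF reweighting has three validation-size regimes. In the middle one it can beat both baselines in actual regret by a factor polynomial in $d$, and for small shifts its rate is nearly minimax.

The results have limits. The lower bound is a worst case over LPs and feature distributions. It does not cover large shifts or large margins, and a factor $(\log d)^{1/4}$ remains near $m^\star$. The target comes from a convex program, but our bound on the number of reweighting rounds depends on the data. We have not tested the method experimentally.

## A Technical appendices

Besides textbook inequalities, we use two published bounds.

**Matrix Chernoff** (Tropp, 2012). Under (A1), the empirical second moment $\hat\Sigma_N$ of $N$ features satisfies

$$
\Pr(\hat\Sigma_N\not\succeq\Sigma/2)\le qe^{-N/(8K)},\qquad
\Pr(\hat\Sigma_N\not\preceq2\Sigma)\le qe^{-N/(3K)}.
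$$

This gives the stated bound on $\Pr(\mathcal G^c)$. Since $\hat\Sigma_{\rm cl}\preceq2\hat\Sigma$, on $\mathcal G$ we have $\Sigma/4\preceq\hat\Sigma\preceq2\Sigma$.

**Vector contraction** (Maurer, 2016). Let $h_j:\mathbb R^d\to\mathbb R$ be $1$-Lipschitz. Let $\varsigma_j$ be independent uniform signs and $\boldsymbol\varsigma_j$ independent uniform sign vectors. For any class of $\mathbb R^d$-valued maps $F$,

$$
\mathbb E\sup_F\sum_j\varsigma_jh_j(F(z_j))\le\sqrt2\,\mathbb E\sup_F\sum_j\boldsymbol\varsigma_j^\top F(z_j).
$$

### A.1 Proof of Proposition 1

(a) The weight-ratio lemma of ZAP states, for their scores, that

$$
\Phi\ge\frac{\mathbb E[e^{\lambda\Psi_1}\mid1\in\mathcal C]}{\mathbb E[e^{\lambda\Psi_1}\mid1\notin\mathcal C]}.
$$

As $|\Psi_1|\le M$, the right side is at least $e^{-2\lambda M}$, which exceeds $\beta e^{-6\lambda M}$.

(b) Take $z\equiv1$, the constraints $x_1+x_2=x_3+x_4=1$, and $\theta^\star=\sqrt2\,(0,b/8,0,3b/8)^\top$. The edges at the optimum are $\delta_1=(-1,1,0,0)^\top$ and $\delta_2=(0,0,-1,1)^\top$. Corrupt half of $\mathcal C$ along each. Then $\hat\delta_1^\top\hat\theta=-3b/8$ and $\hat\delta_2^\top\hat\theta=-b/8$.

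At the predicted vertex, both edges $-\delta_1$ and $-\delta_2$ have negative true reduced cost, and $-\delta_2$ has the smaller predicted margin. The two-sided and directed scores both select it, with sign $-1$. Hence the score of point $j$ is $\delta_2^\top(\tilde c_j-\hat\theta)$.

Points corrupted along $\delta_1$ have the maximal score, so their total weight stays at least $\beta/2$. The refit $\theta$ therefore satisfies $\hat\delta_1^\top\theta\le-3b/8$. It chooses $x_2=1$, at excess cost $\sqrt2\,b/8$. ∎

### A.2 Proof of Lemma 1

Condition on $\mathcal C$. By (A3), the clean points remain i.i.d. For a matrix $U$ with $U=\Pi U$, put

$$
f_U(z,c)=\max_{u\in\mathcal U(c)}u^\top Uz\ \ge0 .
$$

Let $P_{\mathcal C}$ and $P_{\rm cl}$ denote averages over the *clean* pairs $(z_j,c_j)$ with $j\in\mathcal C$ and $j\notin\mathcal C$. Let $P$ denote the population mean.

**Step 1: duality.** If $\Delta\in\mathcal K_\rho$ is generated by $(u_j)$, then

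$$
\langle U,\Delta\rangle_{\hat\Sigma}=\frac{2\rho}n\sum_ju_j^\top Uz_j. \tag{2}
$$

Dropping the corrupted terms and using $2(1-\beta)\ge1$ gives

$$
\max_{\Delta\in\mathcal K_b}\langle U,\Delta\rangle_{\hat\Sigma}=\frac{2b}n\sum_jf_U(z_j,\tilde c_j)\ge b\,P_{\rm cl}f_U .
$$

Let $\xi_0=n^{-1}\sum_j\varepsilon_jz_j^\top\hat\Sigma^{-1}$. By (A4), however the shifts are chosen,

$$
\langle U,\theta^\star-\hat\theta\rangle_{\hat\Sigma}
=-\langle U,\xi_0\rangle_{\hat\Sigma}-\frac1n\sum_{j\in\mathcal C}\eta_j^\top Uz_j
\le\|U\|_{\hat\Sigma}\|\xi_0\|_{\hat\Sigma}+b\,P_{\mathcal C}f_U .
$$

The dual formula for the distance to a compact convex set reads

$$
\Gamma=\sup_{\|U\|_{\hat\Sigma}\le1}\Big[\langle U,\theta^\star-\hat\theta\rangle_{\hat\Sigma}-\max_{\Delta\in\mathcal K_b}\langle U,\Delta\rangle_{\hat\Sigma}\Big].
$$

On $\mathcal G$ we have $\|U\|_\Sigma\le2\|U\|_{\hat\Sigma}$. By homogeneity, $\Gamma\le\|\xi_0\|_{\hat\Sigma}+2b(Z_1+Z_2)$, where

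$$
Z_1=\sup_{\|U\|_\Sigma\le1}(P_{\mathcal C}-P)f_U,\qquad Z_2=\sup_{\|U\|_\Sigma\le1}(P-P_{\rm cl})f_U .
$$

**Step 2: moments.** Change coordinates so that $\Sigma=I$. Let $Z\ge0$ be either supremum and $N$ its sample size. The function $f_U(z,c)$ is $1$-Lipschitz in $Uz$. Symmetrization and vector contraction give

$$
\mathbb EZ\le\frac{2\sqrt2}N\,\mathbb E\Big\|\sum_j\boldsymbol\varsigma_jz_j^\top\Big\|_F\le\sqrt{8dq/N}.
$$

Since $0\le f_U\le\|z\|$, replacing one point changes $Z$ by at most $\max\{\|z_j\|,\|z_j'\|\}/N$. The Efron–Stein inequality gives $\operatorname{Var}Z\le q/N$. Hence $\mathbb EZ^2\le9dq/N\le9dq/(\beta n)$.

Given the features, $\|\xi_0\|_{\hat\Sigma}^2$ has mean at most $\sigma^2dq/n$. The lemma follows because $b^2/\beta=\alpha^2\beta$ and $\Pr(\mathcal G)\ge0.99$. ∎

### A.3 Proof of Lemma 2

Fix training data in $\mathcal G$ and whiten the features so that $\hat\Sigma=I$. Then $I/2\preceq\Sigma\preceq4I$ and $\|z\|^2\le4K$. We drop the subscript $\hat\Sigma$ from matrix norms and inner products. Let $Q=I-SS^+$, the projector onto the eigenspaces of $S$ with eigenvalue below $1/4$. Then

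$$
Y-\theta^\star=\xi+(\hat\theta-\theta^\star)Q,\qquad \xi=\frac1m\sum_v\varepsilon_vz_v^\top S^+ .
$$

By (2) and Cauchy–Schwarz, every element of $\mathcal K_\rho$ has norm at most $2\rho$. In particular, $\|\hat\theta-\theta^\star\|\le2b+\Gamma$.

**Step 1: poorly sampled directions.** Let $\kappa^2=\sup_{\|u\|=1}\mathbb E\|Qu\|^2$. For a unit vector $u$, write $u=\Sigma u'$ with $\|u'\|\le2$. Then $Qu=SQu'+Q(\Sigma-S)u'$. We have $\|SQu'\|\le\|Qu'\|/4$ and

$$
\mathbb E\|(\Sigma-S)u'\|^2\le\frac1m\mathbb E\big[\|z\|^2(z^\top u')^2\big]\le\frac{64K}m .
$$

Thus $\kappa\le\kappa/2+8\sqrt{K/m}$. Also, $Q=0$ when $S\succeq\Sigma/2$, so $\kappa^2\le\min\{1,qe^{-m/(8K)}\}$. Together these give $\kappa^2\le256\nu_m$. Applying this row by row to $f=\|(\hat\theta-\theta^\star)Q\|$ yields

$$
\mathbb Ef^2\le256\,\nu_m(2b+\Gamma)^2. \tag{3}
$$

**Step 2: validation noise.** We have $S^+SS^+=S^+\preceq4I$. Given the validation features, $\langle\xi,U\rangle$ is therefore sub-Gaussian with variance proxy $4\sigma^2\|U\|^2/m$. In particular, $\mathbb E\|\xi\|^2\le4ds^2$.

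Define the average largest error in a normalized reduced cost,

$$
W=\frac1n\sum_j\max_{u\in\mathcal U(\tilde c_j)}|u^\top\xi z_j|.
$$

Each maximum is attained among at most $d$ unit vectors, all fixed by the training data. The sub-Gaussian maximal inequality and $n^{-1}\sum_j\|z_j\|^2=q$ give

$$
\mathbb EW\le\frac{2\sigma\sqrt{2\log(2d)}}{\sqrt m}\cdot\frac1n\sum_j\|z_j\|\le4s\sqrt{\log d}.
$$

By (2), $|\langle\xi,\Delta\rangle|\le2\rho W$ for every $\Delta\in\mathcal K_\rho$.

**Step 3: projection.** Let $\theta^\circ$ be the point of $\hat\theta+\mathcal K_\rho$ nearest to $\theta^\star$. Since $\mathcal K_b\subseteq\mathcal K_\rho$, we have $\|\theta^\circ-\theta^\star\|\le\Gamma$. Put $D=\|\tilde\theta-\theta^\circ\|$. Projection onto a convex set is firmly nonexpansive, so

$$
D^2\le\langle Y-\theta^\star,\tilde\theta-\theta^\circ\rangle\le\langle\xi,\tilde\theta-\theta^\circ\rangle+fD. \tag{4}
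$$

This gives $D^2\le8\rho W+f^2$ and $D\le\|\xi\|+f$. We also have $D\le4\rho$. Hence

$$
\mathbb ED^2\lesssim\min\{\rho^2,\rho s\sqrt{\log d},ds^2\}+\mathbb Ef^2 .
$$

Finally, use $\|\tilde\theta-\theta^\star\|\le D+\Gamma$, (3) and Lemma 1. ∎

### A.4 Proof of Lemma 3

**Termination.** A least-squares fit with positive weights is a convex combination of the exact fits to $q$-point subsets with linearly independent features (Ben-Tal and Teboulle, 1990). There are finitely many such fits, so $\bar M=\sup_tM_t$ is finite. The iteration stops within $\lceil\bar M^2/\epsilon_0^2\rceil$ rounds.

**Potential.** The weighted normal equations give $\sum_jp_j^{(t)}\Psi_j(\theta^{(t)})=0$. By Hoeffding's lemma,

$$
\log\sum_jp_j^{(t)}e^{\lambda_t\Psi_j(\theta^{(t)})}\le\frac{\lambda_t^2M_t^2}2=\frac{\lambda_t\epsilon_0}2 .
$$

Let $p^{\rm cl}$ be uniform on the uncorrupted indices, and put $\bar\Psi_t=\sum_jp_j^{\rm cl}\Psi_j(\theta^{(t)})$. Then

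$$
\mathrm{KL}(p^{\rm cl}\|p^{(t+1)})-\mathrm{KL}(p^{\rm cl}\|p^{(t)})\le-\lambda_t\bar\Psi_t+\lambda_t\epsilon_0/2 .
$$

The initial divergence is $-\log(1-\beta)\le\log2$. Summing over $t$ and dividing by $\sum_t\lambda_t\ge1/\epsilon_0$ gives $\mathbb E_T\bar\Psi_T\le(\log2+\tfrac12)\epsilon_0\le\tfrac32\epsilon_0$.

**Conclusion.** By the normal equations for $\hat\theta_{\rm cl}$,

$$
2\bar\Psi_t=2\langle\hat\theta_{\rm cl}-\theta^{(t)},\tilde\theta-\theta^{(t)}\rangle_{\rm cl}
=\|\theta^{(t)}-\hat\theta_{\rm cl}\|_{\rm cl}^2+\|\theta^{(t)}-\tilde\theta\|_{\rm cl}^2-\|\tilde\theta-\hat\theta_{\rm cl}\|_{\rm cl}^2 .
$$

Averaging over $T$ proves the lemma. ∎

### A.5 Proof of Theorem 1 and of (1)

On $\mathcal G$ we have $\|\cdot\|_\Sigma^2\le2\|\cdot\|_{\rm cl}^2\le4\|\cdot\|_{\hat\Sigma}^2$. Lemma 3 and the triangle inequality give

$$
\mathbb E_T\|\hat\theta_p-\theta^\star\|_\Sigma^2\le16\|\tilde\theta-\theta^\star\|_{\hat\Sigma}^2+12\|\hat\theta_{\rm cl}-\theta^\star\|_{\rm cl}^2+12\epsilon_0 .
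$$

Given the features and $\mathcal C$, the mean of $\|\hat\theta_{\rm cl}-\theta^\star\|_{\rm cl}^2$ is at most $2\sigma^2dq/n$. Lemma 2 now gives the bound on $\mathcal E$.

For the regret, fix $\theta$ and $z$ and let $g=\|\Pi(\theta-\theta^\star)z\|$. Differences of feasible points lie in $\ker A$. By optimality of $x^*(\theta z)$,

$$
(\theta^\star z)^\top\big(x^*(\theta z)-x^*(\theta^\star z)\big)\le((\theta^\star-\theta)z)^\top\big(x^*(\theta z)-x^*(\theta^\star z)\big)\le Lg .
$$

Jensen's inequality gives the first regret bound. Under the margin condition, $g<1/\omega$ keeps all reduced costs of $B^*(\theta^\star z)$ strictly positive, so the decision is unchanged. The loss is then at most $Lg\mathbf 1\{g\ge1/\omega\}\le L\omega g^2$, which gives the second bound.

For (1), the first inequality in (4) shows that $\|\tilde\theta-\theta^\star\|_{\hat\Sigma}\le\|Y-\theta^\star\|_{\hat\Sigma}+\Gamma$. On the stated event, $Y=\hat\theta_{\rm val}$. As $n\to\infty$, we have $\Gamma\to0$, $\epsilon_0\to0$, $\hat\theta_{\rm cl}\to\theta^\star$ and $\hat\Sigma,\hat\Sigma_{\rm cl}\to\Sigma$, all in probability. Lemma 3 then gives (1). ∎

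### A.6 Proof of Proposition 2

We use penalized hold-out selection. Compute pilots $Y$ and $Y'$ from the two halves of $\mathcal V$. Let $\tilde\theta_0=Y$. For $l\ge1$, let $\tilde\theta_l$ be the target obtained from $Y$ with radius $\rho_l=2^l\sigma/\sqrt m$. Choose $\hat l\ge0$ to minimize

$$
\|Y'-\tilde\theta_l\|_{\hat\Sigma}^2+64\sigma^2l/m ,
$$

and reweight toward $\tilde\theta_{\hat l}$ with $\epsilon_0=\sigma^2/n$.

Use the notation of A.3, with primes for the second half. Put $a_l=\|\tilde\theta_l-\theta^\star\|$ and $Z_l=\langle\xi',\tilde\theta_l-\theta^\star\rangle/a_l$, with $Z_l=0$ if $a_l=0$. Expanding the square gives

$$
\Big|\,\|Y'-\tilde\theta_l\|^2-\|Y'-\theta^\star\|^2-a_l^2\,\Big|\le2a_l(|Z_l|+f')\le\tfrac12a_l^2+4Z_l^2+4f'^2 .
$$

Given everything except the noise in the second half, $Z_l$ is sub-Gaussian with variance proxy $8\sigma^2/m$. Hence $\mathbb E(4Z_l^2-64\sigma^2l/m)_+\le128e^{-l}\sigma^2/m$, which is summable over $l$. Comparing the criterion at $\hat l$ and at any fixed $l$ therefore gives

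$$
\mathbb E_{\mathcal G}a_{\hat l}^2\lesssim\mathbb E_{\mathcal G}a_l^2+\frac{\sigma^2(l+1)}m+\mathbb E_{\mathcal G}f'^2 .
$$

The choice $l=0$ yields the term $ds^2$. For the other two terms, take the least $l\ge1$ with $\rho_l\ge b$. Then $\rho_l\le2\max\{b,\sigma/\sqrt m\}$ and $\sigma^2l/m\le\min\{\rho_l^2,\rho_ls\}$. Lemma 2, (3) and A.5 now give the bound of Theorem 1 with $r^2+\sigma^2/m$ in place of $r^2$ and with $\nu_{m/2}$ in place of $\nu_m$.

To recover $\nu_m$, first test whether both halves satisfy $S\succeq I/4$, and use the selection above only if they do. Then $f=f'=0$, and the argument applies on this event because the test depends only on features. If the test fails but the full validation set satisfies $S\succeq I/4$, the split is the only obstacle, so it suffices to bound the probability of failure. On $\mathcal G$, failure requires that one half have second moment not dominating $\Sigma/2$, which has probability at most $2qe^{-m/(16K)}$. To improve this exponent, run the two half-sample pilots with the eigenvalue cutoff $1/8$ in place of $1/4$. The proof in A.3 is unchanged, except that the variance proxies double, so the penalty constant $64$ becomes $128$. Now $Q\ne0$ requires that the half-sample second moment fail to dominate $\Sigma/4$. The lower matrix Chernoff bound in its general form, $\Pr(\hat\Sigma_N\not\succeq(1-u)\Sigma)\le qe^{-u^2N/(2K)}$ (Tropp, 2012), bounds this probability by $qe^{-9m/(64K)}\le qe^{-m/(8K)}$. Thus $\kappa^2\lesssim\nu_m$ for both halves. With this cutoff and penalty the preliminary test is unnecessary, and the selected estimator satisfies the claimed bound. ∎

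### A.7 A family of linear programs

In the remaining proofs, $z$ is uniform on the standard basis of $\mathbb R^q$, so $K=q$. We call its $q$ values *cells*. The letter $k$ now denotes a number of blocks.

Take $k\ge1$ and $h\ge2$ with $3kh+2\le d$, and lengths $\ell_l>0$ with $\sum_l\ell_l^2\le L^2/16$. The nonnegative variables are $y_{li},w_{li},u_{li}$ for $l\le k$ and $i\le h$, together with $w_0$ and $w_\bullet$. The constraints are

$$
\sum_iy_{li}=\ell_l,\qquad w_\bullet+w_0+\sum_{l,i}w_{li}=\frac L4,\qquad u_{li}=y_{li}-w_{li}+\frac L2 .
$$

Any remaining variables are fixed to $1$.

This region is affinely isomorphic to a product of simplices, and $u>0$ on it. Every vertex has as many positive coordinates as there are constraints, so the LP is nondegenerate. Its squared diameter is at most $6\sum_l\ell_l^2+6L^2/16\le L^2$.

Eliminating $u$ separates the objective across the simplices. In block $l$, option $i$ has *effective cost* $c(y_{li})+c(u_{li})$. Excess regret is a sum of nonnegative contributions, one per simplex.

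Write $\mathbf e(\cdot)$ for coordinate vectors. Whenever $w_\bullet$ is basic, the following are unit edge directions:

$$
\hat\delta_0=\frac{\mathbf e(w_0)-\mathbf e(w_\bullet)}{\sqrt2},\qquad
\hat\delta_{li}=\frac{\mathbf e(w_{li})-\mathbf e(w_\bullet)-\mathbf e(u_{li})}{\sqrt3}.
$$

Every mean cost below contains the term $-H\mathbf e(w_\bullet)$. As $H\to\infty$, these edges are available at the noisy label with probability tending to one. When they are unavailable, the adversary uses the first nonbasic index.

### A.8 Proof of Theorem 2

Take $h=2$, $k=\lfloor(d-2)/6\rfloor\ge2$, $\ell_1=L/6$, and $\ell_l=L/(6\sqrt k)$ for $l\ge2$. All cells have the same mean cost. Its nonzero entries are:

- $-H$ at $w_\bullet$;
- $b/(2\sqrt3)$ at $y_{12}$;
- $s$ at the $y$-variable that $x^*(0)$ selects in block $l$, for each $l\ge2$.

The margin is positive. The adversary uses $\hat\delta_{11}$ when it can. Fix $H$ so that this edge is available with probability at least $0.99$.

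**Unweighted fit.** Consider the effective cost of option 1 minus that of option 2 in block 1. Its true mean is $-b/(2\sqrt3)$. The intended shift raises it by $\alpha/\sqrt3$, and any other shift changes it by at most $2\alpha$. In each cell, its fitted value therefore converges in probability to a limit of at least

$$
b\Big(\frac{0.99}{\sqrt3}-0.02-\frac1{2\sqrt3}\Big)>0 .
$$

The fit picks option 2 with probability tending to one, at excess cost $\ell_1b/(2\sqrt3)\gtrsim Lb$.

**Validation-only fit.** Fix a cell and a block $l\ge2$. With probability at least $1/2$, the cell contains $N\le2m/q$ validation points. If $N=0$, the prediction is zero and the expensive option is chosen. Otherwise, the fitted cost difference is Gaussian with mean $s$ and variance $4\sigma^2/N\ge2s^2$, so it has the wrong sign with probability above $1/5$. Thus

$$
\mathfrak R(\hat\theta_{\rm val})\ge\frac{(k-1)Ls}{60\sqrt k}\gtrsim Ls\sqrt d .
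$$

**Ratio.** For large $n$, Theorem 1 and Remark 1 give $\mathfrak R(\hat\theta_p)\lesssim Lr$. In the stated range, $r/b=(m_\star/m)^{1/4}$ and $r/(s\sqrt d)=(m/m^\star)^{1/4}$. ∎

### A.9 Proof of Theorem 3

Rescale costs so that $\sigma=1$, and take $c_0=10^{-5}$. Let $\phi$ be the standard Gaussian density on $\mathbb R^d$.

#### Hiding a mean with shifts of fixed length

**Lemma 4.** *Let $\alpha\le1/2$ and $0<kt\le\alpha\beta/40$. Let $\hat\delta_0,\dots,\hat\delta_k$ be distinct unit vectors, and put*

$$
\zeta=t\sum_{l=1}^k(\hat\delta_l-\hat\delta_0),\qquad p_*(x)=(1-\beta)\phi(x)+\beta\phi(x+\alpha\hat\delta_0).
$$

*There is a randomized rule $x\mapsto l(x)\in\{0,\dots,k\}$ with the following property. Draw $X\sim N(\zeta,I)$ and, independently with probability $\beta$, replace it by $X-\alpha\hat\delta_{l(X)}$. The resulting density $\bar p$ satisfies $\|\bar p-p_*\|_1\le\sqrt k\,e^{-1/(16\alpha^2)}$.*

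*Proof.* **Step 1: a derivative as a finite difference.** Let $\varphi$ be the one-dimensional standard Gaussian density, and let $0<\gamma\le2\alpha$. Define

$$
F(x)=
\begin{cases}
-\gamma\sum_{i\ge0}\varphi'(x+i\gamma),&x\ge0,\\[2pt]
\ \ \gamma\sum_{i\ge1}\varphi'(x-i\gamma),&x<0.
\end{cases}
$$

The function $-\varphi'(u)=u\varphi(u)$ is nonnegative and unimodal on $[0,\infty)$. Each Riemann sum is thus at most the integral over $[|x|,\infty)$ plus $\gamma$ times the maximum there. This gives $0\le F(x)\le(2+\gamma|x|)\varphi(x)$.

By telescoping,

$$
F(x+\gamma)-F(x)=\gamma\varphi'(x)-\mathbf 1_{[-\gamma,0)}(x)\;\gamma\sum_{i\in\mathbb Z}\varphi'(x+i\gamma).
$$

Poisson summation gives

$$
\gamma\sum_{i\in\mathbb Z}\varphi(x+i\gamma)=1+2\sum_{j\ge1}e^{-2\pi^2j^2/\gamma^2}\cos(2\pi jx/\gamma).
$$

Differentiating shows that the error term has $L^1$ norm at most $4\pi\sum_{j\ge1}je^{-2\pi^2j^2/\gamma^2}\le e^{-1/\alpha^2}$.

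Let $g_l=\alpha(\hat\delta_l-\hat\delta_0)$. Apply this construction along $g_l$ with $\gamma=\|g_l\|$, and multiply by the Gaussian density on $g_l^\perp$. We obtain functions $F_l$ on $\mathbb R^d$ with

$$
0\le F_l(x)\le(2+|g_l^\top x|)\phi(x),\qquad
\|F_l(\cdot+g_l)-F_l-g_l^\top\nabla\phi\|_1\le e^{-1/\alpha^2}. \tag{5}
$$

**Step 2: the mass to be moved.** Let $p=\phi(\cdot-\zeta)$. Any nonnegative functions $J_1,\dots,J_k$ with $\sum_lJ_l\le\beta p$ define a rule: at $x$, choose $l\ge1$ with probability $J_l(x)/(\beta p(x))$, and otherwise choose $0$. This rule produces

$$
\bar p(x)=p_*(x-\zeta)+\sum_{l=1}^k\big[J_l(x+\alpha\hat\delta_l)-J_l(x+\alpha\hat\delta_0)\big]. \tag{6}
$$

Let $U$ be uniform on $[0,1]$, let $\iota$ be an independent Bernoulli$(\beta)$ variable, and put $V=U\zeta-\iota\alpha\hat\delta_0$. The fundamental theorem of calculus gives

$$
p_*(x)-p_*(x-\zeta)=\frac t\alpha\sum_{l=1}^k\mathbb E\,g_l^\top\nabla\phi(x-V).
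$$

Define $\tilde J_l(x)=(t/\alpha)\,\mathbb EF_l(x-\alpha\hat\delta_0-V)$. By (5) and $kt/\alpha\le1/80$, substituting $\tilde J_l$ into (6) gives $p_*$ up to an $L^1$ error of $e^{-1/\alpha^2}/80$.

**Step 3: truncation.** It remains to enforce $\sum_lJ_l\le\beta p$. Let

$$
\Omega=\{x:|\hat\delta_l^\top x|\le1/\alpha\ \text{ for }0\le l\le k\}.
$$

We have $\tilde J_l(\zeta+x)=(t/\alpha)\mathbb EF_l(x+V')$, where $V'=(1-U)\zeta-(1-\iota)\alpha\hat\delta_0$ has norm at most $2\alpha$. For $x\in\Omega$, we have $|V'^\top x|\le2$ and $|g_l^\top(x+V')|\le3$. Hence (5) gives

$$
\sum_l\tilde J_l(\zeta+x)\le5e^2\,\frac{kt}\alpha\,\phi(x)\le\beta p(\zeta+x).
$$

So $J_l=\tilde J_l\mathbf 1_{\zeta+\Omega}$ defines a valid rule.

Let $Z\sim N(0,I)$ be independent of $V'$. Since $1/\alpha-2\alpha\ge1/(2\alpha)$, we have $\Pr(Z-V'\notin\Omega)\le2(k+1)e^{-1/(8\alpha^2)}$. By (5) and Cauchy–Schwarz, truncation removes total mass at most

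$$
\frac t\alpha\sum_l\mathbb E\big[(2+|g_l^\top Z|)\mathbf 1\{Z-V'\notin\Omega\}\big]\le\frac3{80}\sqrt{2(k+1)}\,e^{-1/(16\alpha^2)}.
$$

This changes (6) by at most twice that amount in $L^1$. Adding the error from Step 2 proves the lemma. ∎

#### The training set is almost uninformative

Fix $1\le k\le k_{\max}:=\lfloor(d-2)/6\rfloor$, to be chosen later. Use the LP of A.7, and set

$$
h=\Big\lfloor\frac{d-2}{3k}\Big\rfloor,\qquad \ell_l=\frac L{4\sqrt k},\qquad
t=\min\Big\{\frac b{40k},\frac{s\sqrt{\log h}}4\Big\}.
$$

The instances are indexed by $v\in\{1,\dots,h\}^{q\times k}$. In cell $i$, the mean cost is

$$
-H\mathbf e(w_\bullet)+t\sum_{l=1}^k(\hat\delta_{l,v_{il}}-\hat\delta_0).
$$

In block $l$, option $v_{il}$ then has effective cost $-t/\sqrt3$ and all other options have effective cost $0$. For large $H$, the margin is $t/(2\sqrt3)$.

In each cell, the adversary applies the rule of Lemma 4 to the label plus $H\mathbf e(w_\bullet)$. The hypothesis on $\alpha$ makes the error in that lemma at most $n^{-4}$. Choose $H$ so large that unavailable edges add at most $n^{-4}$ more. After this translation, the mixture density in each cell satisfies

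$$
\|\bar p-p_*\|_1\le2n^{-4}, \tag{7}
$$

and $p_*$ does not depend on $v$.

The training points are not independent, because $|\mathcal C|$ is fixed. Han and Niles-Weed (2024) study such dependence in general. A direct estimate is enough here. Let $P_0$ and $P_1$ be the laws of one clean and one corrupted point. Put $\bar P=(1-\beta)P_0+\beta P_1$, and let $\mathbb P_v$ be the law of the training set.

Let $\beta_j$ be the fraction of corrupted indices among $j,\dots,n$. It has mean $\beta$ and variance at most $\beta/(n-j+1)$. Given the earlier points and their corruption indicators, point $j$ has law $\bar P+(\beta_j-\beta)(\bar P-P_0)/\beta$. The chain rule, convexity and $\mathrm{KL}\le\chi^2$ give

$$
\mathrm{KL}(\mathbb P_v\|\bar P^{\otimes n})\le\frac{1+\log n}\beta\,\chi^2(P_0\|\bar P). \tag{8}
$$

To bound the right side, work in one cell and write $\mathsf H(f,g)=\|\sqrt f-\sqrt g\|_2$. We have

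$$
\mathsf H(p,\phi)\le\frac{\|\zeta\|}2\le\frac b{40},\qquad
\mathsf H^2(\phi,p_*)\le\beta^2(e^{\alpha^2}-1)\le2b^2,\qquad
\mathsf H^2(p_*,\bar p)\le2n^{-4}.
$$

Since $p\le2\bar p$, it follows that

$$
\chi^2(p\|\bar p)\le6\,\mathsf H^2(p,\bar p)\le27b^2+24n^{-4}.
$$

Averaging over cells gives the same bound for $\chi^2(P_0\|\bar P)$. As $1/n\le\beta<1/2$ and $n\ge85$, the bound (8) is at most

$$
14c_0+24(1+\log n)n^{-3}\le4\cdot10^{-4}.
$$

By Pinsker's inequality and (7), every $\mathbb P_v$ is within total variation $0.02$ of one law that does not depend on $v$.

#### From testing to regret

Draw $v$ uniformly, and fix a cell $i$ and a block $l$. Regard the learner's decision $(y_{l1},\dots,y_{lh})/\ell_l$ in that cell as a randomized guess of $v_{il}$.

First replace the training set by a draw from the common law, and condition on the other entries of $v$. Only the validation set is then informative. Two distinct vectors among the $\hat\delta_{l1},\dots,\hat\delta_{lh}$ are at squared distance $4/3$. The pairwise divergences between the $h$ hypotheses are therefore

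$$
\frac mq\cdot\frac12\cdot\frac43t^2\le\frac{\log h}{24}.
$$

For $h\ge4$, Fano's inequality gives an error probability of at least $1/2-1/24$. For $h\in\{2,3\}$, Pinsker's inequality bounds the success probability by $1/2+\sqrt{(\log3)/48}<0.7$. So the error probability is at least $0.3$.

Restoring the true training law costs at most $0.02$, and conditioning on $\mathcal G$ costs at most $0.01$. The error probability remains above $1/4$. Summing over blocks and averaging over cells and $v$ gives

$$
\max_v\mathfrak R(\hat x)\ge k\cdot\frac L{4\sqrt k}\cdot\frac t{\sqrt3}\cdot\frac14\gtrsim L\sqrt{G(k)},
\qquad
G(k)=\min\Big\{\frac{b^2}k,\ s^2k\log\frac{ed}k\Big\}.
$$

Here we used $\log h\gtrsim\log(ed/k)$.

It remains to choose $k$. Let $\Lambda=\log(e+ds/b)$ and $k_0=b/(s\sqrt\Lambda)$.

- If $k_0<1$, take $k=1$. Either $b\le s$, or $b^2<s^2\Lambda\le s^2\log(ed)$. In both cases $G(1)=b^2$.
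- If $1\le k_0\le k_{\max}$, take $k=\lfloor k_0\rfloor\ge k_0/2$. Since $k\le\min\{d,b/s\}$, we have $\log(ed/k)\ge\Lambda/2$. Hence $G(k)\ge bs\sqrt\Lambda/4$.
- If $k_0>k_{\max}$, take $k=k_{\max}$. Then $b\ge sk$, so $G(k)\ge s^2k\gtrsim ds^2$.

In every case $G(k)\gtrsim\underline r^2$. Also $k\le\max\{1,b/s\}$, so $t\gtrsim\min\{b,s\}$, which gives the claim about the margin. ∎
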